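\documentclass[12pt,leqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{Control of two heat equations coupled by an odd polynomial nonlinearity of arbitrary support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two heat equations in cascade on smooth bounded domains of any dimension. One component, $\gamma$, is controlled in an arbitrary nonempty open set. The other is driven by $q(x)\gamma^3$. We prove global null controllability in any time for every nonzero bounded measurable $q$. This coefficient may change sign, and its support may be far from the control region. The same holds for every coupling which is an odd polynomial in $\gamma$ with bounded coefficients, provided that it is not linear. For linear couplings the statement is known to be false. The proof combines the return method, a spectral inequality for products of stationary waves, and superoscillations in time.
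\end{abstract}

\section{Introduction}

Fix an integer $N\geq1$, two nonempty bounded connected open sets $\Omega'\subset\Omega\subset\R^N$ of class $C^\infty$, and a nonempty open set $\omega\subset\Omega$, with indicator function $\chi_\omega$. The main case is $\Omega'=\Omega$. Given $T>0$ and $d>0$, consider
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\beta_t-d\Delta\beta=F(x,\gamma)&\text{in }(0,T)\times\Omega',\\
\gamma_t-\Delta\gamma=u\chi_\omega&\text{in }(0,T)\times\Omega,\\
\beta=0&\text{on }(0,T)\times\partial\Omega',\\
\gamma=0&\text{on }(0,T)\times\partial\Omega,
\end{array}\right.
\end{equation}
where the coupling is an odd polynomial with real coefficients,
\begin{equation}\label{defF}
F(x,\gamma)=q_1(x)\gamma+q_3(x)\gamma^3+\dots+q_P(x)\gamma^P,\qquad q_k\in L^\infty(\Omega').
\end{equation}
The state is $(\beta,\gamma)$ and the control is $u$. One can solve for $\gamma$ and then for $\beta$, so bounded data and controls give a unique bounded solution on $[0,T]$.

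Our main result says that any nonlinear term in \eqref{defF}, wherever it is located, makes the system globally null controllable.

\begin{thm}\label{main}
Assume that $q_k\not\equiv0$ for some $k\geq3$. Then, for all $\beta^0\in L^\infty(\Omega')$ and $\gamma^0\in L^\infty(\Omega)$, there is $u\in C^2_c((0,T)\times\omega)$ such that the solution of \eqref{sys} starting from $(\beta^0,\gamma^0)$ satisfies $\beta(T,\cdot)=0$ and $\gamma(T,\cdot)=0$.
\end{thm}

Thus, for $F=q(x)\gamma^p$ with $p\geq3$ odd, null controllability holds if and only if $q\not\equiv0$. We record two consequences.

\begin{cor}\label{corb}
Let $\Omega'=\Omega$ and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. Under the assumption of Theorem~\ref{main}, all bounded data can be steered to $0$ in time $T$ if the internal control is replaced by the boundary condition $\gamma=u\chi_\Gamma$, with $u$ bounded.
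\end{cor}

\begin{cor}\label{cor3}
Let $q\in L^\infty(\Omega)\setminus\{0\}$ vanish on $\omega$. For the system
\begin{equation}\label{three}
\alpha_t-\Delta\alpha=q(x)\beta^3,\qquad\beta_t-\Delta\beta=\gamma^3,\qquad\gamma_t-\Delta\gamma=u\chi_\omega
\end{equation}
in $(0,T)\times\Omega$, with homogeneous Dirichlet conditions, all bounded data can be steered to $0$ in time $T$ by a bounded control.
\end{cor}

The linear coupling $F=q(x)\gamma$ behaves very differently; see \cite{survey} for a survey. Take $d=1$ and $\Omega'=\Omega$.
\begin{itemize}
\item If $q$ has a positive lower bound on an open subset of $\omega$, Carleman estimates give null controllability \cite{dT,GBdT}.
\item If $q$ is the indicator function of an open set disjoint from $\omega$, approximate controllability holds \cite{KdT}. Null controllability was obtained for $N=1$ in \cite{RdT}. In higher dimension it was obtained under geometric hypotheses coming from the wave equation \cite{A}; see also \cite{AL}.
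\item If $q$ changes sign and vanishes on $\omega$, approximate controllability can fail already for $N=1$ \cite{BO}. The minimal time of null controllability can then take any value in $[0,+\infty]$ \cite{ABGT}.
\end{itemize}
By Theorem~\ref{main}, these obstructions all disappear when an arbitrarily small cubic term is added anywhere in the domain.

The closest nonlinear results concern couplings which are active in $\omega$.
\begin{itemize}
\item Coron, Guerrero and Rosier \cite{CGR} treated two equations with a cubic coupling. Coron and Guilleron \cite{CG} treated \eqref{three} with $q=1$. Both papers use Coron's return method \cite{C}: one linearizes along a trajectory which leaves $0$ and comes back to it.
\item Le Balc'h \cite{LB}, and Le Balc'h and Takahashi \cite{LBT}, treated two equations coupled by any odd power. They construct a control for $\beta$ which is an odd power of a regular function supported in $\omega$.
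\end{itemize}
These proofs rely on the freedom to prescribe $\gamma$ in a part of the coupling region. When this region does not meet $\omega$, the function $\gamma$ solves the free heat equation there, and that freedom is lost.

We also use the return method, with a different trajectory for each frequency scale. Replace $\omega$ by a ball whose closure lies in $\omega$. A \emph{loop} is a compactly supported function $g\in C^4(\R\times\overline\Omega;\mathbb C)$ which vanishes on $\R\times\partial\Omega$ and satisfies $g_t=\Delta g$ for $x\notin\omega$. We write $\|g\|$ for its $C^4$ norm, and say that $g$ \emph{lives in} $I$ if $\supp g\subset I\times\overline\Omega$.

Let $(e_j)$ be a real orthonormal basis of Dirichlet eigenfunctions of $-d\Delta$ in $\Omega'$, with eigenvalues $\lambda_j$. Let $E_\lambda$ be the real span of the $e_j$ with $\lambda_j\leq\lambda$, endowed with the $L^2$ norm. Functions on $\Omega'$ are extended by $0$, and $\langle f,g\rangle:=\int fg\,dx$. Set
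\begin{equation}
\M(f):=\sum_{\lambda_j\leq\lambda}\Big(\int_\R e^{\lambda_jt}\langle f(t),e_j\rangle\,dt\Big)e_j .
\end{equation}
The trajectories are provided by the next theorem.

\begin{thm}\label{return}
Let $q\in L^\infty(\Omega')\setminus\{0\}$ and let $3\leq p\leq P$ be odd integers. For every large $\lambda$ there is a real loop $\bar\gamma$, living in $(0,\lambda^{-0.05})$, with $\|\bar\gamma\|\leq e^{\lambda^{0.99}}$ and with the following two properties.
\begin{enumerate}
\item For all odd $k\in\{1,\dots,P\}$, all $\mu\in[0,\lambda]$ and all $x\in\Omega$,
\begin{equation}\label{self}
\Big|\int_\R e^{\mu t}\bar\gamma(t,x)^k\,dt\Big|\leq e^{-\lambda}.
\end{equation}
\item For every unit vector $\phi\in E_\lambda$ there is a real loop $g$, living in $(0,\lambda^{-0.05})$, such that
\begin{equation}\label{onto}
\|g\|\leq e^{\lambda^{0.99}},\qquad\langle\M(q\bar\gamma^{p-1}g),\phi\rangle\geq1.
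\end{equation}
\end{enumerate}
\end{thm}

In words, $\bar\gamma$ has almost no effect on the low modes of $\beta$, while the linearization along $\bar\gamma$ controls them at a cost smaller than the dissipation. No numerical exponent in this paper is optimized.

Theorem~\ref{return} rests on a stationary statement. Let $R(z):=(z-\Delta)^{-1}$ be the Dirichlet resolvent in $\Omega$, and let $\supp q$ denote the essential support. For $a\geq\lambda$, $\phi=\sum\phi_je_j\in E_\lambda$, a function $h$ on $\supp q$ and an integer $m\geq0$, put
\begin{equation}
\Psi[h,m]:=\sum_{\lambda_j\leq\lambda}\phi_j\,(\lambda_j/\lambda)^m\,R(2a-\lambda_j)(qhe_j).
\end{equation}

\begin{prop}\label{stat}
Let $q\in L^\infty(\Omega')\setminus\{0\}$ and let $\omega_0$ be a ball with $\overline{\omega_0}\subset\Omega\setminus\supp q$. For every large $\lambda$ there are $a\in[10\lambda,\lambda^{1.01}]$ and at most $\lambda^{0.505}$ functions $w_i=R(\tau_i)v_i$, where
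\begin{equation}\label{waves}
\re\tau_i=-a,\quad\im\tau_i\geq1,\quad|\tau_i|\leq\lambda^{1.01},\quad v_i\in L^2(\omega_0),\quad|v_i|_{L^2}\leq1,
\end{equation}
with the following property. For every unit vector $\phi\in E_\lambda$, there are $i$ and $m\leq\lambda^{0.505}$ such that
\begin{equation}\label{specineq}
\big|\Psi[\,|w_i|^2,m]\big|_{L^2(\omega_0)}\geq e^{-\lambda^{0.505}}.
\end{equation}
\end{prop}

It is essential that the number of waves $w_i$ be close to $\sqrt\lambda$ in every dimension, because each of them will need a time interval of its own.

Several ideas are borrowed. The completeness of products of solutions comes from inverse problems \cite{Cal}; see \cite{DKSU} for a local version and \cite{LLLS} for its use with power nonlinearities. The quantitative Runge argument follows the duality scheme of \cite{RS}. Property \eqref{self} is obtained with superoscillating functions \cite{Berry}. The last step is an iteration in the manner of Lebeau and Robbiano \cite{LR}; see \cite{M} for nonlinear versions.

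Section~\ref{secstat} contains the proof of Proposition~\ref{stat}. We pass to Theorem~\ref{return} in Section~\ref{sectime}, and to Theorem~\ref{main} and its corollaries in Section~\ref{secmain}. Appendix~\ref{app} proves the lemma which removes all sign and regularity assumptions on $q$.

Throughout, $\lambda$ is large, and $C,c>0$ denote constants independent of $\lambda$ and $\phi$. We freely use that $\dim E_\lambda\leq\lambda^C$ and $|e_j|_{L^\infty}\leq\lambda^C$ for $\lambda_j\leq\lambda$.

\begin{rem}
Oddness cannot simply be dropped: for $F=\gamma^2$ the maximum principle prevents null controllability. We do not treat three equations when both couplings vanish on $\omega$.
\end{rem}

\section{Proof of Proposition~\ref{stat} (stationary case)}\label{secstat}

We use the scales
\begin{equation}
n_k:=\big\lceil\lambda^{1/2+k/10^4}\big\rceil\quad(0\leq k\leq5),\qquad a:=n_3^2,\qquad l:=n_5 .
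\end{equation}
With $\sigma:=1+10^{-4}$, they satisfy
\begin{equation}\label{scales}
n_k\log\lambda=o\big(n_{k+1}^{1/\sigma}\big).
\end{equation}

A function $f$ is \emph{Gevrey of size $L$} if $|\partial^\alpha f|\leq LC^{|\alpha|+1}(\alpha!)^\sigma$ for all multi-indices $\alpha$. Gevrey cutoff functions exist, and sizes multiply under products. A holomorphic function bounded by $L$ on a fixed complex neighborhood of a compact set is Gevrey of size $L$ on that set. Suppose that $f$ is Gevrey of size $L$ and is periodic or supported in a fixed compact set. Then its Fourier transform at frequency $\eta$ is at most $CL\exp(-c|\eta|^{1/\sigma})$. Moreover, its Fourier or Chebyshev series on a fixed cube, truncated at degree $n$, approximates it uniformly within $CL\exp(-cn^{1/\sigma})$.

The following lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{test}
Let $\mathcal O\subset\Omega'$ be an open set on which $q\not\equiv0$. There is a ball $\mathcal B\Subset\mathcal O$ with the following property. For every large $\lambda$ and every unit vector $\phi\in E_\lambda$, there is a function $\psi$, supported in $\mathcal B$ and Gevrey of size $e^{Cn_1}$, such that $\int q\phi\psi=1$.
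\end{lem}

Let $S:=\supp q$, and let $U$ be the component of $\Omega\setminus S$ containing $\omega_0$. As $\Omega$ is connected and $U\neq\Omega$, some point of $\partial U$ lies in $\Omega$, and this point belongs to $S$. We place the origin in $U$, very close to this point. Then, for some $D$,
\begin{equation}\label{geom}
\delta:=\operatorname{dist}(0,S)>0,\qquad D\geq2e^{12}\delta,\qquad B(0,2D)\subset\Omega.
\end{equation}
We write $r:=|x|$ and $\xi:=\delta^2/r^2$. Note that $0<\xi\leq1$ on $S$.

If $\Delta w=zw$, then $e^{i\sqrt z\,s}w(x)$ is harmonic in $(s,x)$. Hence a solution in an open set extends holomorphically near each compact subset. The neighborhood does not depend on $z$, and the extension is bounded by $Ce^{C\sqrt{|z|}}|w|_{L^2}$. Let $\mathcal U$ be such a connected complex neighborhood of a connected compact subset of $U$ containing $\overline{\omega_0}\cup\overline B(0,\delta/2)$. Propagation of smallness for analytic functions (see \cite{AEWZ}) gives $\vartheta\in(0,1)$ and a complex neighborhood $\mathcal U'$ of $\overline B(0,\delta/2)$ such that
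\begin{equation}\label{small}
\sup_{\mathcal U'}|w|\leq C|w|_{L^2(\omega_0)}^\vartheta\Big(\sup_{\mathcal U}|w|\Big)^{1-\vartheta}
\end{equation}
for every $w$ holomorphic in $\mathcal U$.

Put $\nu:=N/2-1$. The fundamental solution of $\zeta^2-\Delta$ in $\R^N$ is
\[
G_\zeta(r)=(2\pi)^{-N/2}(\zeta/r)^\nu K_\nu(\zeta r),
\]
where $K_\nu$ is the modified Bessel function. We need two formulas from \cite[Sections 10.32 and 10.40]{DLMF}. For fixed real $\mu$,
\begin{gather}
K_\mu(z)=\Big(\frac\pi{2z}\Big)^{1/2}e^{-z}\big(1+O(|z|^{-1})\big),\qquad|z|\to\infty,\ |\arg z|<\pi,\label{asym}\\
|K_\mu(z)|^2=\frac12\int_0^\infty\exp\Big(-\frac t2-\frac{\re z^2}t\Big)K_\mu\Big(\frac{|z|^2}t\Big)\frac{dt}t,\qquad\re z>0.\label{mac}
\end{gather}
The second one is Macdonald's product formula. Since $K_\mu\geq K_0>0$ on $(0,\infty)$, these formulas give, uniformly in $\mu\in\R$,
\begin{equation}\label{lower}
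|K_\mu(z)|\geq|K_0(z)|\geq|z|^{-1/2}e^{-|z|}\qquad\text{for }\re z>0\text{ and $|z|$ large}.
\end{equation}

The first step is to represent radial functions with few waves.

\begin{lem}\label{radial}
There are at most $Cl^2/n_3$ functions $w_i=R(\tau_i)v_i$, satisfying \eqref{waves}, with the following property. For every integer $k\in[l/6,2l]$ there are real numbers $c_i$ such that
\begin{equation}
\sum_i|c_i|\leq e^{Cl},\qquad\Big|\xi^k-\sum_ic_i|w_i|^2\Big|_{L^1(S)}\leq e^{-3l}.
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{radial}.}
For $\kappa>0$ define
\[
\zeta_\pm:=\frac\kappa2\pm i\sqrt{a+\frac{\kappa^2}4},\qquad\tau:=\zeta_+^2,\qquad
W_\kappa(r):=\Big(\frac{2\zeta_+}\pi\Big)^{1/2}r^{-\nu}K_\nu(\zeta_+r).
\]
Then $\re\tau=-a$, $|\tau|=a+\kappa^2/2$, and $\Delta W_\kappa=\tau W_\kappa$ for $r>0$. By \eqref{asym}, $|W_\kappa(r)|^2$ is comparable to $r^{1-N}e^{-\kappa r}$, uniformly for $\kappa>0$ and $r\geq\delta/4$.

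\emph{Step 1: an exact identity.} The substitution $t=r^2/s$ in \eqref{mac} gives
\begin{equation}\label{mac2}
|K_\nu(\zeta_+r)|^2=\frac12\int_0^\infty e^{-r^2/(2s)+as}K_\nu(|\tau|s)\frac{ds}s.
\end{equation}
The integral of $G_s(|Y|)$ over the hyperplane $\{Y_N=b\}$, $b>0$, is the one-dimensional fundamental solution $e^{-sb}/(2s)$. Therefore
\[
\int_{\{Y\in\R^N;\,Y_N>a\}}(Y_N-a)^{k-N}|Y|^{-\nu}K_\nu(|Y|s)\,dY
\]
is a positive constant times $s^{\nu-k}e^{-as}$. In \eqref{mac2}, choose $\kappa$ so that $|\tau|=|Y|$, and integrate in $Y$ with the same weight. The factor $e^{as}$ cancels, and the result is a positive constant times $r^{2\nu-2k}$. Thus there is a positive measure $\mu_k$ such that
\begin{equation}\label{ident}
\xi^k=\int_0^\infty|W_\kappa(r)|^2\,d\mu_k(\kappa)\qquad\text{for all }r>0.
\end{equation}
In particular, $\int e^{-\kappa r}d\mu_k\leq C(\delta/r)^{2k}$ for $\delta/2\leq r\leq D$. Let $\kappa_*:=14l/\delta$. Taking successively $r=D/2$, $\delta/2$ and $\delta$, and using \eqref{geom}, we obtain
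\begin{equation}\label{masses}
\int e^{-\kappa D/2}d\mu_k\leq Ce^{-4l},\quad
\int_{\kappa_*}^\infty e^{-\kappa\delta}d\mu_k\leq Ce^{-4l},\quad
\mu_k((0,\kappa_*])\leq Ce^{14l}.
\end{equation}
Hence the integral in \eqref{ident} may be restricted to $[1,\kappa_*]$, with an error at most $Ce^{-4l}$ on $S$.

\emph{Step 2: discretization.} Let $\kappa_0>0$. On the complex disc $|\kappa-\kappa_0|\leq n_3/2$, the functions $\zeta_\pm$ are holomorphic and $|\zeta_\pm'|\leq1$. On this disc we therefore have $|\im\zeta_\pm|\geq n_3/2$ and $\re\zeta_\pm\geq-n_3/2$. By \eqref{asym}, the function $\kappa\mapsto|W_\kappa(r)|^2$ has a holomorphic extension to the disc, bounded by $e^{Cn_3}$ uniformly on $S$.

Cut $[1,\kappa_*]$ into at most $Cl/n_3$ intervals of length at most $n_3/10$. On each of them, interpolate at $C_1l$ Chebyshev nodes, where $C_1$ is a large integer. Denote all these nodes by $\kappa_i$. For $\kappa\in[1,\kappa_*]$ we get
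\begin{equation}\label{interp}
\Big||W_\kappa|^2-\sum_iL_i(\kappa)|W_{\kappa_i}|^2\Big|\leq e^{-19l}\text{ on }S,\qquad\sum_i|L_i(\kappa)|\leq Cl,
\end{equation}
where the Lagrange coefficient $L_i(\kappa)$ vanishes if $|\kappa-\kappa_i|>n_3$.

\emph{Step 3: moving the sources to $\omega_0$.} Fix a node $\kappa$. Then $\im\tau\geq1$ and $|\tau|\leq Cl^2$. In particular $R(\tau)$ has norm at most $1$ on $L^2$. Let $\chi$ be a cutoff supported in $\{\delta/4<r<2D\}$ and equal to $1$ on $\{\delta/2\leq r\leq D\}$. We have
\[
(\tau-\Delta)(\chi W_\kappa)=v'+v'',
\]
where $v'$ is supported in $\overline B(0,\delta/2)$, $|v'|_{L^2}\leq\lambda^C$, and $|v''|_{L^2}\leq\lambda^Ce^{-\kappa D/2}$. It follows that
\[
|R(\tau)v'-W_\kappa|_{L^2(S)}\leq\lambda^Ce^{-\kappa D/2}.
\]
For $f\in L^2(S)$, the function $R(\tau)f$ solves the homogeneous equation in $U$. By \eqref{small} and Young's inequality,
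\[
|\langle R(\tau)v',f\rangle|=|\langle v',R(\tau)f\rangle|\leq e^{Cl}|R(\tau)f|_{L^2(\omega_0)}+e^{-19l}|f|_{L^2}.
\]
The Hahn--Banach theorem then gives $v\in L^2(\omega_0)$ with $|v|_{L^2}\leq e^{Cl}$ and $|R(\tau)(v-v')|_{L^2(S)}\leq e^{-19l}$. Consequently
\begin{equation}\label{runge}
\Big||R(\tau)v|^2-|W_\kappa|^2\Big|_{L^1(S)}\leq\lambda^C\big(e^{-\kappa D/2}+e^{-19l}\big).
\end{equation}

Insert \eqref{runge} in \eqref{interp} and integrate over $[1,\kappa_*]$ against $\mu_k$. By \eqref{masses}, the total error is at most $e^{Cn_3-4l}\leq e^{-3l}$. Dividing each $v$ by $e^{Cl}$ gives the normalization in \eqref{waves}.
\cqfd

The second step is to show that radial multipliers detect $\phi$. Define
\[
h_0:=\sum_{l/6\leq k\leq l}\binom lk\xi^k(1-\xi)^{l-k},\qquad h_b:=(\xi-1)^bh_0\quad(0\leq b\leq n_4).
\]
On $S$ we have $0\leq h_0\leq1$. Hoeffding's inequality for the binomial law gives
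\begin{equation}\label{hoef}
1-h_0\leq e^{-cl}\ \text{ if }\delta\leq r\leq2\delta,\qquad h_0\leq e^{-cl}\ \text{ if }r\geq3\delta.
\end{equation}

\begin{lem}\label{detect}
For every unit vector $\phi\in E_\lambda$ there are $b,m\leq n_4$ such that $|\Psi[h_b,m]|_{L^2(\omega_0)}\geq e^{-Cn_4}$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{detect}.}
Apply Lemma~\ref{test} with $\mathcal O=\Omega'\cap B(0,2\delta)$. By \eqref{scales}, there is a polynomial $Q$ of degree at most $n_2$ such that $Q-\psi=o(1)$ uniformly on a cube containing $\Omega$. By \eqref{hoef},
\[
\int q\phi h_0Q=1+o(1).
\]
Expand $Q$ as a sum of terms $r^{2k}H$, with $H$ harmonic and homogeneous. On polynomials of degree at most $n$, the supremum norm on the cube and the sum of the moduli of the coefficients are equivalent up to a factor $C^{n+1}$. For homogeneous polynomials the same is true of the $L^2$ norm on the unit sphere, in which this expansion is orthogonal. Hence there are $k\leq n_2$ and a harmonic homogeneous polynomial $H$, of degree $\ell\leq n_2$ and with coefficients bounded by $1$, such that
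\begin{equation}\label{moment}
\Big|\int q\phi h_0r^{2k}H\Big|\geq e^{-Cn_2}.
\end{equation}

Let $\zeta_j:=\sqrt{2a-\lambda_j}\in[n_3,2n_3]$, and let $\mathcal G_j(x,y)$ be the kernel of $R(\zeta_j^2)$. For $x\in S$, set
\[
Z_j(x):=H(\nabla_y)\mathcal G_j(x,y)\big|_{y=0}.
\]
By the maximum principle, $0\leq G_{\zeta_j}(|x-y|)-\mathcal G_j(x,y)\leq e^{-D\zeta_j}$ for $|y|\leq\delta$. Hobson's formula $H(\nabla)f(r)=H(x)(r^{-1}\partial_r)^\ell f(r)$ gives
\[
H(\nabla_y)G_\zeta(|x-y|)\big|_{y=0}=H(x)J(r,\zeta),\qquad J(r,\zeta):=(2\pi)^{-N/2}(\zeta/r)^{\nu+\ell}K_{\nu+\ell}(\zeta r).
\]
Apply the interior analytic estimates on the ball $|y|<1/\zeta_j$. Derivatives of order $\ell$ cost a factor at most $e^{Cn_2\log\lambda}$. Thus, on $S$,
\begin{equation}\label{refl}
|Z_j|\leq e^{o(n_3)},\qquad|Z_j-H\,J(r,\zeta_j)|\leq e^{-D\zeta_j+o(n_3)}.
\end{equation}

We now divide by $J$. Consider
\[
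\Phi(\xi,s):=\frac{r^{2k}}{J(r,\zeta)},\qquad\text{where }r=\delta\xi^{-1/2},\quad\zeta=\sqrt{2a-\lambda s}.
\]
On the polydisc $|\xi-1|\leq17/18$, $|s|\leq2$, one has $\re(\zeta r)>0$. By \eqref{lower}, $\Phi$ is holomorphic there, and
\begin{equation}\label{Phi}
|\Phi|\leq e^{|\zeta r|+o(n_3)}\leq e^{Cn_3}.
\end{equation}
Let $\tilde\Phi=\sum_{b,m\leq n_4}c_{bm}(\xi-1)^bs^m$ be its truncated Taylor series. Then $\sum|c_{bm}|\leq e^{Cn_4}$, and $|\Phi-\tilde\Phi|\leq e^{-cn_4}$ on $[1/9,1]\times[0,1]$. We claim that
\begin{equation}\label{claim}
h_0\,\big|\tilde\Phi(\xi,\lambda_j/\lambda)Z_j-r^{2k}H\big|\leq e^{-cn_3}\quad\text{on }S.
\end{equation}
For $r\geq3\delta$, this follows from \eqref{hoef} and $n_4=o(l)$. For $r\leq3\delta$, write the difference as $(\tilde\Phi-\Phi)Z_j+\Phi\,(Z_j-HJ)$, and use \eqref{refl}, \eqref{Phi} and $D>4\delta$.

Multiply the difference in \eqref{claim} by $qh_0\phi_je_j$, integrate, and sum over $j$. With \eqref{moment}, this yields
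\[
\Big|\sum_{b,m}c_{bm}\big(H(\nabla)\Psi[h_b,m]\big)(0)\Big|\geq e^{-Cn_2}.
\]
Each $\Psi[h_b,m]$ is holomorphic in $\mathcal U$ and bounded there by $e^{Cn_3}$. By Cauchy's inequalities, one of them has supremum at least $e^{-Cn_4}$ on $\mathcal U'$. The lemma follows from \eqref{small}.
\cqfd

We can now prove Proposition~\ref{stat}. The kernels $\mathcal G_j$ are uniformly bounded on $S\times\omega_0$, so
\begin{equation}\label{L1}
|R(2a-\lambda_j)(qhe_j)|_{L^2(\omega_0)}\leq\lambda^C|h|_{L^1(S)}.
\end{equation}
The function $h_b$ is a combination of the $\xi^k$, $l/6\leq k\leq2l$, and the moduli of its coefficients sum to at most $6^l$. By Lemma~\ref{radial}, it lies within $e^{-l}$, in $L^1(S)$, of a sum $\sum c_i|w_i|^2$ with $\sum|c_i|\leq e^{Cl}$. Lemma~\ref{detect} and \eqref{L1} then show that
\[
\big|\Psi[\,|w_i|^2,m]\big|_{L^2(\omega_0)}\geq e^{-Cl}
\]
for some $i$ and some $m\leq n_4$. Since $l^2/n_3=o(\lambda^{0.505})$, the proposition is proved.
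\cqfd

\section{Proof of Theorem~\ref{return} (time-varying case)}\label{sectime}

Put $\theta:=\lambda^{-0.6}$, and denote the Laplace transform in time by $\hat g(z):=\int_\R e^{-zt}g(t)\,dt$. If $g$ is a loop and $f=f(t)$ is integrable with compact support, then $f*g$ is a loop, and $\|f*g\|\leq|f|_{L^1}\|g\|$.

\begin{lem}\label{filter}
Let $\sqrt\lambda\leq L\leq\lambda$, and let $\Phi$ be an entire function, real on $\R$, with $|\Phi|\leq e^L$ for $|z|\leq3\lambda^{1.02}$. There is a real $f\in C_c^\infty((0,\lambda^{-2}))$ such that
\[
|f|_{C^4}\leq e^{CL\log\lambda},\qquad|\hat f(z)-\Phi(z)|\leq e^{-L}\ \text{ for }|z|\leq\lambda^{1.02}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{filter}.}
Let $\rho_0$ be a real Gevrey function supported in $(0,1)$, with integral $1$, and let $\rho(t):=\lambda^2\rho_0(\lambda^2t)$. On the larger disc, $|\hat\rho-1|\leq1/2$. Let $Q$ be the Taylor polynomial of $\Phi/\hat\rho$ of degree $n=\lceil2L\rceil$, and set $f:=Q(\partial_t)\rho$. On the smaller disc, the error is at most $Ce^L3^{-n}\leq e^{-L}$. The bound on $f$ follows from $|\rho^{(k)}|\leq(C\lambda^2(k+1)^2)^{k+1}$.
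\cqfd

A \emph{profile} is a function of the form
\begin{equation}\label{profile}
V(t,x)=\re\big(e^{z_1t}\hat g_1(z_1,x)+e^{z_2t}\hat g_2(z_2,x)\big),
\end{equation}
where $|z_k|\leq\lambda^{1.01}$ and $g_k$ is a loop living in $[-2\theta,2\theta]$ with $\|g_k\|\leq e^{\lambda^{0.7}}$. We first prove a version of \eqref{onto} in which several profiles may be used at the same time.

\begin{lem}\label{profiles}
There are profiles $V_1,\dots,V_M$, with $M\leq\lambda^{0.51}$, having the following property. For every unit vector $\phi\in E_\lambda$, there are an index $i$ and a real loop $g$, living in $[-2\theta,2\theta]$, such that
\[
\|g\|\leq e^{\lambda^{0.9}},\qquad\langle\M(qV_i^{p-1}g),\phi\rangle\geq2.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{profiles}.}
Assume first that $q\not\equiv0$ on $\omega$. Apply Lemma~\ref{test} with $\mathcal O=\omega\cap\Omega'$. A function $V_1\in C_c^\infty(\omega)$ equal to $1$ on $\mathcal B$ is a profile, with $z_1=0$ and $g_2=0$. Let $f$ be given by Lemma~\ref{filter} for $\Phi=1$ and $L=\lambda^{0.7}$. For $g:=3f(t)\re\psi(x)$, the pairing equals $3+o(1)$.

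Assume from now on that $q=0$ on $\omega$. Choose a ball $\omega_0\Subset\omega$, and $\chi\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$. We use two standard facts.
\begin{itemize}
\item[(a)] The Dirichlet heat equation in $\Omega$ can be steered from $y^0$ to $0$ in time $\theta$ by a control whose norm in $L^2((0,\theta)\times\omega_0)$ is at most $e^{C/\theta}|y^0|_{L^2}$ \cite{FI,FZ}.
\item[(b)] Let $y$ have compact support in time and solve the Dirichlet heat equation, with a source $u$ which is a finite measure in $t$ with values in $L^2(\omega_0)$. Then $g:=(1-\chi)y$ is a loop, and $\|g\|$ is at most $C$ times the total variation of $u$. Indeed, the heat kernel is smooth off the diagonal, with bounded derivatives. On $\supp q$ one has $\hat g(z)=\hat y(z)=R(z)\hat u(z)$, for $z$ in the resolvent set.
\end{itemize}

\emph{The profiles.} Let $\tau_0:=0$ and $w_0:=R(0)\chi_{\omega_0}$. This function is bounded, and positive in $\Omega$. Apply Proposition~\ref{stat} to the coefficient $qw_0^{p-3}$. This gives $a$ and $(\tau_i,w_i)_{i\geq1}$.

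For $i\geq0$, let $y_i$ be the solution given by (a) for the datum $w_i$, extended by $0$ after time $\theta$. Define $Y(t):=e^{\tau_it}w_i-y_i(t)$ for $t\geq0$, and $Y(t):=0$ for $t\leq0$. The function
\[
\theta^{-1}\big(Y(t)-e^{\tau_i\theta}Y(t-\theta)\big)
\]
is supported in $[0,2\theta]$. Its Laplace transform at $\tau_i$ is $\theta^{-1}\int_\theta^{2\theta}e^{-\tau_it}Y\,dt=w_i$. By (b), we obtain a loop $g_i$ with $\|g_i\|\leq e^{C/\theta}$ and $\hat g_i(\tau_i)=w_i$ on $\supp q$.

The polynomial $X_0^{p-3}(X_1^2+X_2^2)$ is a linear combination of $(p-1)$-th powers of finitely many real linear forms. Evaluate these forms at $X_0=\hat g_0(0)$ and $X_1+iX_2=e^{\tau_it}\hat g_i(\tau_i)$, for all $i\geq1$. This defines at most $\lambda^{0.51}$ profiles. On $\supp q$, each function
\begin{equation}\label{mult}
w_0^{p-3}|w_i|^2e^{-2at}
\end{equation}
is a combination of boundedly many of their $(p-1)$-th powers, with fixed coefficients.

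\emph{The loop $g$.} Given $\phi$, take $i$ and $m$ as in \eqref{specineq}. Let $v\in L^2(\omega_0)$ be the restriction of $\Psi[\,|w_i|^2,m]$ to $\omega_0$, divided by its norm. Set
\[
n:=\lceil\lambda^{0.83}\rceil,\quad\theta':=\theta/n,\quad n':=\lceil\lambda^{-0.39}/\theta'\rceil,\quad s:=n'\theta',\quad B:=\lambda s .
\]
Then $B\sim\lambda^{0.61}$ and $n^2/n'\sim\lambda^{0.62}$. There is a polynomial $Q(X)=\sum_{k\leq n}c_kX^k$ such that
\[
\sum|c_k|\leq3^n,\qquad|Q(X)-X^{n'}|\leq2e^{-n^2/(2n')}\leq e^{-20B}\ \text{ on }[0,1].
\]
Indeed, $X^{n'}$ is the expectation of the Chebyshev polynomial whose degree is the modulus of a sum of $n'$ independent random signs, and one discards the degrees larger than $n$ \cite{NR}.

Starting from rest, apply the impulses $c_ke^{-2ak\theta'}v$ at the times $-k\theta'\in[-\theta,0]$. Just after time $0$, the state is $Q(e^{\theta'(\Delta-2a)})v$. Its norm is at most $e^{-2as}+e^{-20B}\leq2e^{-20B}$. Steer it to $0$ on $(0,\theta)$ by (a). Since $1/\theta=o(B)$, the total source $u$ satisfies
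\[
\hat u(2a-\lambda_j)=Q(e^{-\lambda_j\theta'})v+O(e^{-10B})=e^{-\lambda_js}v+O(e^{-10B})
\]
in $L^2(\omega_0)$, for $\lambda_j\leq\lambda$. Let $g^0$ be the corresponding loop given by (b).

Let $f$ be given by Lemma~\ref{filter} for $L=\lambda^{0.7}$ and
\[
\Phi(z)=\Big(\frac{2a-z}\lambda\Big)^me^{(2a-z)s}.
\]
Then $(\hat f\hat u)(2a-\lambda_j)=(\lambda_j/\lambda)^mv+O(e^{-B})$. By (b), \eqref{L1} and the symmetry of the resolvent,
\[
\big\langle\M\big(qw_0^{p-3}|w_i|^2e^{-2at}(f*g^0)\big),\phi\big\rangle=\big\langle\Psi[\,|w_i|^2,m],v\big\rangle+O(\lambda^Ce^{-B})\geq\tfrac12e^{-\lambda^{0.505}}.
\]
Moreover $\|f*g^0\|\leq e^{C\lambda^{0.83}}$. In view of \eqref{mult}, a suitable real multiple of $f*g^0$ works for one of the profiles.
\cqfd

We now place the profiles in disjoint time intervals. Each one is embedded in a loop which oscillates so fast that its odd powers have almost zero mean. Set
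\[
\Theta:=\lambda^{-0.57},\qquad\Lambda:=\lambda^{1.58},\qquad t_i:=4i\Theta\leq4\lambda^{-0.06}\quad(1\leq i\leq M).
\]
Thus $\Lambda\theta=\lambda^{0.98}$ and $\Lambda\Theta=\lambda^{1.01}$. Let $\chi_0$ be a real Gevrey cutoff supported in $(-1,1)$ and equal to $1$ near $0$. For $|z|\leq\lambda^{1.01}$, let $Q_z$ be the Taylor polynomial of $t\mapsto e^{(z-i\Lambda)t}$ of degree $\lceil100\lambda^{0.98}\rceil$. Put
\[
\rho_z(t):=\chi_0(t/\Theta)\,e^{i\Lambda t}Q_z(t).
\]
For $|t|\leq5\theta$ we have $|(z-i\Lambda)t|\leq6\lambda^{0.98}$. Therefore
\begin{gather}
|\rho_z(t)-e^{zt}|\leq e^{-100\lambda^{0.98}}\quad\text{for }t\in[-5\theta,5\theta],\label{super}\\
|Q_z(t)|\leq e^{C\lambda^{0.98}\log\lambda}\quad\text{for }t\in\mathbb C,\ |t|\leq4\Theta.\label{size}
\end{gather}
Write $V_i$ as in \eqref{profile}, and define
\[
\bar\gamma_i(t):=\re\sum_{k=1}^2e^{z_kt_i}(\rho_{z_k}*g_k)(t-t_i),\qquad\bar\gamma:=\sum_{i=1}^M\bar\gamma_i .
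\]
The loops $\bar\gamma_i$ live in the disjoint intervals $(t_i-2\Theta,t_i+2\Theta)\subset(0,\lambda^{-0.05})$. By \eqref{size}, $\|\bar\gamma\|\leq e^{\lambda^{0.99}}$. By \eqref{super},
\begin{equation}\label{window}
|\bar\gamma-V_i|\leq e^{-\lambda^{0.98}}\quad\text{and}\quad|V_i|\leq e^{C\lambda^{0.95}}\qquad\text{for }|t-t_i|\leq3\theta.
\end{equation}

Let us prove \eqref{self}. Expand $\bar\gamma_i^k$, fix the $k$ convolution variables in $[-2\theta,2\theta]$, and substitute $t=t_i+\Theta t'$. Up to factors of modulus at most $e^{C\lambda^{0.95}}$, the time integrals which occur have the form
\[
\int_\R e^{im\Lambda\Theta t'}H(t')\,dt',
\]
where $m$ is a sum of $k$ signs. Since $k$ is odd, $|m|\geq1$. The function $H$ is supported in $[-2,2]$. It is the product of $k$ translates of $\chi_0$ and of an entire function which, by \eqref{size}, is bounded by $e^{\lambda^{0.99}}$ for $|t'|\leq3$. So $H$ is Gevrey of size $e^{\lambda^{0.99}}$, and the integral is at most
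\[
C\exp\big(\lambda^{0.99}-c\lambda^{1.01/\sigma}\big)\leq e^{-2\lambda}.
\]
Summing over $i$ gives \eqref{self}.

It remains to prove \eqref{onto}. Given $\phi$, take $i$ and $g$ from Lemma~\ref{profiles}. We move $g$ to the time $t_i$ while almost preserving its Laplace transform. Let $f$ be given by Lemma~\ref{filter} for $\Phi(z)=e^{zt_i}$ and $L=\lambda^{0.97}$, and set $\tilde g(t):=(f*g)(t-t_i)$. This real loop lives in $[t_i-3\theta,t_i+3\theta]$, and
\[
\|\tilde g\|\leq e^{C\lambda^{0.97}\log\lambda},\qquad\big|\hat{\tilde g}(z)-\hat g(z)\big|\leq e^{C\lambda^{0.96}-\lambda^{0.97}}\ \text{ for }|z|\leq\lambda^{1.02}.
\]
The function $e^{\lambda_jt}V_i^{p-1}$ is a sum of at most $4^{p-1}$ terms $e^{-zt}h(x)$, with $|z|\leq\lambda^{1.02}$ and $|h|\leq e^{C\lambda^{0.7}}$. Hence
\[
\M(qV_i^{p-1}\tilde g)=\M(qV_i^{p-1}g)+o(1).
\]
By \eqref{window}, we also have $\M(q\bar\gamma^{p-1}\tilde g)=\M(qV_i^{p-1}\tilde g)+o(1)$. Thus $\tilde g$ satisfies \eqref{onto}, and Theorem~\ref{return} is proved.
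\cqfd

\section{Proof of Theorem~\ref{main}}\label{secmain}

We first steer $\gamma$ to $0$. Take a ball $\omega_0\Subset\omega$, and $\chi\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$. Let $y$ solve the heat equation with datum $\gamma^0$ and a control in $L^2((T/6,T/3)\times\omega_0)$, chosen so that $y=0$ for $t\geq T/3$. Let $\eta(t)$ be smooth, equal to $1$ for $t\leq T/6$ and to $0$ for $t\geq T/3$. Then
\[
\gamma:=(1-\chi)y+\chi\eta\,e^{t\Delta}\gamma^0
\]
vanishes for $t\geq T/3$. By interior regularity, it corresponds to a control in $C_c^\infty((0,T)\times\omega)$. After a translation in time, we may therefore assume that $\gamma^0=0$, and we have a time $2T/3$ at our disposal.

Put $T_\lambda:=\lambda^{-0.001}$, and let $\Pi$ be the orthogonal projection onto $E_\lambda$. We write $F(\gamma)$ for $F(x,\gamma)$, and $F'$ for $\partial F/\partial\gamma$. Let $\bar\gamma$ be given by Theorem~\ref{return}, and let $A>0$. Suppose that a real loop $g$, living in $(0,T_\lambda/2)$, satisfies
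\begin{equation}\label{lin}
\M(F'(A\bar\gamma)g)=-\Pi\beta^0.
\end{equation}
Take $\gamma:=A\bar\gamma+g$ and $u:=\gamma_t-\Delta\gamma$. We estimate the low modes of $\beta$ by Duhamel's formula and \eqref{self}. The high modes decay freely on $(T_\lambda/2,T_\lambda)$. This gives
\begin{multline}\label{step}
|\beta(T_\lambda)|_{L^2}\leq\lambda^C(1+A)^Pe^{-\lambda}+C\big|F(\gamma)-F(A\bar\gamma)-F'(A\bar\gamma)g\big|_{L^\infty}\\
+Ce^{-\lambda T_\lambda/2}\big(|\beta^0|_{L^2}+|F(\gamma)|_{L^\infty}\big).
\end{multline}

To solve \eqref{lin}, we use the following remark. Suppose that each unit vector $\phi\in E_\lambda$ admits such a loop $g$ with $\|g\|\leq L$ and $\langle\M(F'(A\bar\gamma)g),\phi\rangle\geq1$. The image of the ball $\|g\|\leq L$ is convex, so by separation it contains the open unit ball of $E_\lambda$. Hence \eqref{lin} has a solution with $\|g\|\leq2L|\beta^0|_{L^2}$.

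\emph{Large data.} Let $p$ be the largest index with $q_p\not\equiv0$. Apply Theorem~\ref{return} to $q_p$ and $p$, and take $A:=e^{\lambda^{0.991}}$. For the loop in \eqref{onto},
\[
\langle\M(F'(A\bar\gamma)g),\phi\rangle\geq pA^{p-1}-A^{p-3}e^{C\lambda^{0.99}}\geq A^{p-1}.
\]
So \eqref{lin} has a solution with $\|g\|\leq2A^{1-p}e^{\lambda^{0.99}}|\beta^0|_{L^2}$. For fixed $\beta^0$ and large $\lambda$, the second term in \eqref{step} is at most $A^{-p}e^{C\lambda^{0.99}}|\beta^0|_{L^2}^2$. All three terms tend to $0$ as $\lambda\to\infty$. Thus $\beta$ can be made arbitrarily small in $L^2$, in an arbitrarily short time, with $\gamma$ returning to $0$.

\emph{Small data.} Now let $p$ be the smallest index with $p\geq3$ and $q_p\not\equiv0$. Apply Theorem~\ref{return} to $q_p$ and $p$, and take $A:=e^{-\lambda^{0.991}}$.

We must first cancel the contribution of $q_1$. Let $g$ be as in \eqref{onto} and put $t_*:=\lambda^{-0.05}$. Let $f$ be given by Lemma~\ref{filter} for $\Phi(z)=e^{zt_*}$ and $L=\lambda^{0.992}$. The loop $g^\sharp(t):=(f*g)(t-t_*)$ lives in $(t_*,3t_*)$, where $\bar\gamma=0$. Moreover $|\M(q_1(g-g^\sharp))|_{L^2}\leq e^{C\lambda^{0.99}-\lambda^{0.992}}$. Consequently
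\[
\langle\M(F'(A\bar\gamma)(g-g^\sharp)),\phi\rangle\geq pA^{p-1}-e^{C\lambda^{0.99}}\big(A^{p+1}+e^{-\lambda^{0.992}}\big)\geq A^{p-1}.
\]
Hence \eqref{lin} has a solution of norm at most $e^{\lambda^{0.993}}|\beta^0|_{L^2}$.

Set $\varepsilon(\lambda):=e^{-\lambda^{0.995}}$ and assume that $|\beta^0|_{L^2}\leq\varepsilon(\lambda)$. The second term in \eqref{step} is then at most $Ce^{2\lambda^{0.993}}\varepsilon(\lambda)^2$. For all $\lambda$ above a threshold independent of $\beta^0$, we obtain
\begin{equation}\label{contract}
|\beta(T_\lambda)|_{L^2}\leq\varepsilon(\lambda)^{3/2}\leq\varepsilon(3\lambda/2),\qquad\|\gamma\|\leq e^{-\lambda^{0.99}}.
\end{equation}

\emph{Iteration.} Choose $\lambda$ above this threshold, and so large that the numbers $\lambda^{(k)}:=(3/2)^k\lambda$ satisfy $\sum_{k\geq0}T_{\lambda^{(k)}}<T/3$. By the large data step, we reach $|\beta|_{L^2}\leq\varepsilon(\lambda)$ in a time less than $T/3$. We then apply \eqref{contract} with $\lambda^{(0)},\lambda^{(1)},\dots$ on consecutive intervals. These intervals accumulate before the final time.

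The $C^4$ norms of the successive loops tend to $0$. Their concatenation, extended by $0$, is therefore of class $C^4$, and the control is of class $C^2$ with compact support. Since $\beta$ is continuous with values in $L^2$, it vanishes at the accumulation time. The state then stays at $0$. This proves Theorem~\ref{main}.
\cqfd

\noindent\textbf{Proof of Corollary~\ref{corb}.}
Push a part of $\Gamma$ outwards. This gives a smooth bounded connected open set $\tilde\Omega\supset\Omega$ such that $\partial\Omega\setminus\Gamma\subset\partial\tilde\Omega$, and a ball $\omega\subset\tilde\Omega\setminus\overline\Omega$. Extend $\gamma^0$ by $0$, and apply Theorem~\ref{main} to the pair $\Omega\subset\tilde\Omega$. The trace of $\gamma$ on $\Gamma$ is the required control.
\cqfd

\noindent\textbf{Proof of Corollary~\ref{cor3}.}
Steer $\gamma$ to $0$ at time $T/2$. By \cite[Theorem 2 and Section 4]{CG}, there are $b,c\in C_c^\infty((T/2,T)\times\omega)$ such that $b_t-\Delta b=c^3$, and such that $c$ does not vanish on some closed cylinder $[t_1,t_2]\times\overline{\omega_1}$ with nonempty interior. Theorem~\ref{main} gives $v\in C_c^2((t_1,t_2)\times\omega_1)$ which steers to $0$ the solution of
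\[
\alpha_t-\Delta\alpha=q\tilde\beta^3,\qquad\tilde\beta_t-\Delta\tilde\beta=v
\]
starting from $(\alpha,\beta)(T/2)$. For $t\geq T/2$, set $\beta:=\tilde\beta+L^3b$ and $\gamma:=(L^3c^3+v)^{1/3}$. If $L$ is large, then $\gamma\in C_c^2((T/2,T)\times\omega)$. Since $qb=0$, the triple $(\alpha,\beta,\gamma)$ solves \eqref{three} with $u:=\gamma_t-\Delta\gamma$, and it vanishes at time $T$.
\cqfd

\appendix
\section{Proof of Lemma~\ref{test}}\label{app}

We construct an approximate inverse of $\phi^2$ with frequencies at most $Cn_1$. The averaging over characters used below is akin to the argument of \cite{BE} for shift invariant spaces.

Choose a ball $\mathcal B$ of radius at most $1$ on which $q\not\equiv0$, and such that the concentric ball of four times its radius lies in $\mathcal O$. We use the spectral inequality on measurable sets \cite{AEWZ}: for every $\varepsilon>0$ there is $C$ such that
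\begin{equation}\label{meas}
|\phi|_{L^2(\Omega')}\leq e^{C\sqrt\lambda}|\phi|_{L^1(X)}
\end{equation}
for all $\lambda\geq1$, all $\phi\in E_\lambda$, and all measurable $X\subset\mathcal B$ with $|X|\geq\varepsilon$.

Choose real Gevrey functions $\chi_1,\chi_2$, compactly supported in $\mathcal B$, such that $\int q\chi_1\neq0$ and $\chi_2=1$ on $\supp\chi_1$. Regard a large cube containing $\overline\Omega$ as a torus, with normalized measure, and set
\[
f:=\chi_2^2\phi^2+(1-\chi_2)^2.
\]
The function $\phi$ extends holomorphically to a fixed neighborhood of $\overline{\mathcal B}$, with bound $e^{C\sqrt\lambda}$. Hence $f$ is Gevrey of size $e^{C\sqrt\lambda}$.

Let $\mathcal T_n$ be the space of trigonometric polynomials of degree at most $n$ in each variable, and let $d_n:=(2n+1)^N$ be its dimension. By \eqref{scales}, there is $f_1\in\mathcal T_{n_1}$ with
\begin{equation}\label{trunc}
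|f-f_1|_{L^\infty}\leq\exp\big(-cn_1^{1/\sigma}\big).
\end{equation}

Fix a small $\varepsilon>0$. We have $f\geq\min(1,\phi^2)/4$ on $\mathcal B$, and $f=1$ elsewhere. By \eqref{meas}, there is $C_0>0$ such that the set $\{f<e^{-C_0\sqrt\lambda}\}$ has measure at most $\varepsilon$. With $\eta:=e^{-3C_0\sqrt\lambda}$, it follows that
\begin{equation}\label{avg}
\int\frac\eta{|f_1|^2+\eta}\leq2\varepsilon.
\end{equation}

Take $n:=C_1n_1$, where the integer $C_1$ is so large that $d_{n+n_1}-d_n\leq\varepsilon d_{n+n_1}$. Let $\mathcal S:\mathcal T_n\to\mathcal T_{n+n_1}$ be the multiplication by $f_1$. Let $(Q_k)$ be an orthonormal basis of eigenvectors of $\mathcal S^*\mathcal S$. The eigenvalues are $\int|f_1|^2|Q_k|^2$, and $\sum_k|Q_k|^2=d_n$ at every point. Jensen's inequality and \eqref{avg} give
\[
\tr\big(\eta(\mathcal S^*\mathcal S+\eta)^{-1}\big)\leq\sum_k\int\frac{\eta|Q_k|^2}{|f_1|^2+\eta}\leq2\varepsilon d_n.
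\]
The operators $\mathcal S\mathcal S^*$ and $\mathcal S^*\mathcal S$ have the same nonzero eigenvalues. Therefore
\[
\tr\big(\eta(\mathcal S\mathcal S^*+\eta)^{-1}\big)\leq3\varepsilon d_{n+n_1}.
\]
Compute this trace in the basis of characters. For some character $v$,
\[
\min_{Q\in\mathcal T_n}\big(|v-f_1Q|_{L^2}^2+\eta|Q|_{L^2}^2\big)=\big(\eta(\mathcal S\mathcal S^*+\eta)^{-1}v,v\big)_{L^2}\leq3\varepsilon.
\]

Let $Q$ be the minimizer, and put $\tilde Q:=Q\bar v$. This trigonometric polynomial has degree at most $Cn_1$ and $L^2$ norm at most $e^{C\sqrt\lambda}$. By \eqref{trunc}, $|1-f\tilde Q|_{L^2}\leq2\sqrt\varepsilon$. On $\supp\chi_1$ we have $f=\phi^2$. If $\varepsilon$ is small enough, independently of $\lambda$ and $\phi$, we conclude that
\[
\Big|\int q\chi_1\phi^2\tilde Q\,dx\Big|\geq\frac12\Big|\int q\chi_1\,dx\Big|.
\]
Finally, $\tilde Q$ is bounded by $e^{Cn_1}$ on a fixed complex strip. A bounded multiple of $\chi_1\phi\tilde Q$ is therefore the required function $\psi$.
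\cqfd

\end{document}
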